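# A cube root iteration bound for limited memory interior point methods on bound constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical bound for an interior point method on a problem with $m$ bound constraints is $O(\sqrt m)$ iterations per constant reduction of the duality gap. We prove that a standard primal-dual path following method needs only $O(m^{1/3})$ on quadratic problems whose Hessian is a diagonal matrix plus a term of fixed rank $\nu$, and is within a fixed factor $\kappa$ of that diagonal matrix. For fixed $\nu$, $\kappa\ge5$ and large $m$, the worst case is of order $(\kappa^{\nu+O(1)}m)^{1/3}$. The lower bound holds for every feasible method with straight steps and suitably bounded complementarity products. We deduce a limited memory BFGS interior point algorithm for smooth strongly convex objectives that uses $O(\log(1/\varepsilon))$ gradients and $O(m^{1/3}\log(1/\varepsilon))$ linear systems, with constants depending only on the memory and the condition number. Closely following the central path of such an objective can require $\Omega(\sqrt m)$ steps.

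**Key words:** bound constrained optimization, interior point method, iteration complexity, limited memory method, quasi-Newton method

## 1 Introduction

We study the number of iterations of interior point methods on problems of the form

$$\min\ f(x),\qquad l\le x\le u, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is strongly convex and $-\infty\le l_i<u_i\le+\infty$. The number of finite bounds is $m\ge1$ and is assumed to be large.

Armand and Ségalat [1] combined the BFGS interior point method of [2] with the compact matrices of [3]. With $r$ stored pairs, one of their iterations on (1.1) costs $O(nr^2+r^3)$ operations. They proved r-linear convergence for a fixed barrier parameter. Whether the approach scales also depends on how the number of iterations grows with $m$, and we determine this growth for path following on limited memory models.

Consider a quadratic $f$ whose Hessian $M$ satisfies $\operatorname{rank}(M-D)\le\nu$ and $\kappa^{-1}D\preceq M\preceq\kappa D$ for a positive diagonal matrix $D$. Let $\mathcal N$ be the worst-case number of iterations that the largest step path following method [4, 5] needs to divide the barrier parameter by four, from a feasible centered point. We prove that

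$$\frac1{200}\Big[(\kappa/576)^{\nu-1}\,m\Big]^{1/3}\ \le\ \mathcal N\ \le\ \Big[(K\kappa\nu)^{\nu+4}\,m\Big]^{1/3}, \tag{1.2}$$

where $K$ is an absolute constant. The lower bound assumes that $\kappa\ge5$ and that $m$ is large in terms of $\kappa$ and $\nu$. Thus the exponent of $m$ is $1/3$ for every fixed $\kappa\geq5$ and $\nu$, and for large $\kappa$ each additional rank costs a factor of order $\kappa^{1/3}$.

The upper bound extends to nonquadratic $f$ with a Lipschitz gradient, if each limited memory model is solved before the next gradient is evaluated. This is the main difference between our algorithm and that of [1], which changes the model after every step.

The standard bound for convex quadratic problems is $O(\sqrt m)$ [6], and it is still the bound in recent work on box constraints [7]. The known bounds for quasi-Newton interior point methods in linear programming are weaker than those for Newton's method [8]. Exponents below $1/2$ were obtained for special linear programs by Sonnevend, Stoer and Zhao [9], who introduced the estimation of iteration counts by integrals along the path.

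The closest result is that of Vladu [10], who obtains the exponent $1/3$ for nonnegativity constraints when the Hessian is an M-matrix. Like him, we control an $\ell_3$ norm of the relative velocity of the path. His proof uses the entrywise nonnegativity of inverses of M-matrices. Limited memory matrices have no such sign pattern, and we use a covering argument instead. Todd and Ye [11] proved a cube root lower bound for linear programming. Counting the segments of polygonal lines is the method of [12].

Our results concern the unweighted logarithmic barrier. Reweighted barriers give bounds in terms of the rank for linear programs [13], and gradient projection solves well conditioned instances of (1.1) at a rate independent of $m$. We do not claim to improve on those methods.

Section 2 describes the algorithm. Section 3 proves the upper bound in (1.2), and Section 4 treats nonquadratic objectives. Section 5 gives the lower bounds.

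## 2 Outline of the algorithm

We write the finite bounds as $c(x)\ge0$, where each $c_j$ is of the form $x_i-l_i$ or $u_i-x_i$. Let $A=\nabla c$, $C=\operatorname{diag}(c(x))$, $\Lambda=\operatorname{diag}(\lambda)$, and let $e$ be the vector of ones. Products, quotients and logarithms of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A pair $z=(x,\lambda)$ is *$\mu$-centered* if

$$(c(x),\lambda)>0\quad\text{and}\quad\|C\lambda-\mu e\|\le\mu/10 .$$

The inner procedure works on a model $\frac12x^\top Mx+q^\top x$ with $M$ symmetric positive definite. It receives a $\mu$-centered pair and a value $\bar\mu\in[\mu/4,\mu]$. Let $g=Mx+q-A\lambda$ be the residual of this pair, and let $t(\theta)=(1-\theta)\sqrt\mu+\theta\sqrt{\bar\mu}$. For $\theta\in[0,1]$, the system

$$Mx+q-A\lambda=(1-\theta)g,\qquad C\lambda=t(\theta)^2e,\qquad(c(x),\lambda)>0 \tag{2.1}$$

has a unique solution $z(\theta)$, which is smooth in $\theta$. When $g=0$, this curve is an arc of the central path.

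The procedure starts at $\theta=0$. It maintains a $t(\theta)^2$-centered pair $z$ that satisfies the first equation of (2.1). The Newton direction $d(\theta')=(d^x,d^\lambda)$ towards $z(\theta')$ solves

$$\begin{pmatrix}M&-A\\ \Lambda A^\top&C\end{pmatrix}\begin{pmatrix}d^x\\ d^\lambda\end{pmatrix}=-\begin{pmatrix}(\theta'-\theta)g\\ C\lambda-t(\theta')^2e\end{pmatrix}. \tag{2.2}$$

Let $\theta^+\le1$ be the largest value such that $z+d(\theta')$ is $t(\theta')^2$-centered for every $\theta'\in[\theta,\theta^+]$. An iteration replaces $(z,\theta)$ by $(z+d(\theta^+),\theta^+)$, and the procedure stops when $\theta=1$. For $g=0$ this is the largest step method of [4, 5].

Eliminating $d^\lambda$ leaves the matrix $M$ plus a diagonal matrix. For a limited memory matrix, the system is therefore solved in $O(nr^2+r^3)$ operations by [1, Proposition 2.1]. An iteration needs three right-hand sides and a root of a polynomial of degree at most eight.

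The next lemma is a form of the estimates of [9, 10]. Put $\zeta=(c(x),\lambda)$, and let $\zeta(\theta)$ be its value at $z(\theta)$. A dot denotes the derivative in $\theta$.

**Lemma 2.1** *The procedure stops after at most $1+9\int_0^1\|\dot\zeta/\zeta\|_4\,d\theta$ iterations.*

**Proof.** Two pairs with the same residual satisfy

$$\Delta c^\top\Delta\lambda=\Delta x^\top M\Delta x\ge0. \tag{2.3}$$

Let $z$ be the current pair, and put $(a,b)=\zeta/\zeta(\theta)$ and $w=ab$. Then $\|w-e\|\le1/10$, so $\|\log w\|\le1/9$. We have

$$(a_j-1)(b_j-1)=(\sqrt{w_j}-1)^2-(\sqrt{a_j}-\sqrt{b_j})^2 .$$

Hence (2.3) gives $\|\sqrt a-\sqrt b\|\le\|\sqrt w-e\|\le0.052$. Since $|\sqrt{a_j}-\sqrt{b_j}|\ge\frac12w_j^{1/4}|\log(a_j/b_j)|$, we get $\|\log(a/b)\|\le1/9$. It follows that $\|\log\zeta-\log\zeta(\theta)\|\le1/9$.

Suppose that $\int_\theta^{\theta'}\|\dot\zeta/\zeta\|_4\le1/9$. Then $t(\theta)^2\le\frac54t(\theta')^2$, and the relative displacement $(p,\bar p)=\zeta(\theta')/\zeta-e$ has $\ell_4$ norm at most $\exp(2/9)-1<1/4$.

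Write the relative Newton step $(A^\top d^x/c,\ d^\lambda/\lambda)$ as $(p+h,\bar p+\bar h)$. Comparing (2.2) with (2.1) gives $h+\bar h=p\bar p$, and (2.3) gives $\sum_jw_jh_j\bar h_j\ge0$. Therefore

$$\|(h,\bar h)\|\le\sqrt{11/9}\,\|p\bar p\|\le\sqrt{11/18}\,\|(p,\bar p)\|_4^2\le0.05 .$$

The relative step has $\ell_4$ norm at most $0.3$, so it preserves positivity. The new products differ from $t(\theta')^2e$ by $(A^\top d^x)d^\lambda$. The norm of this vector is at most $1.1\,t(\theta)^2(0.3)^2/\sqrt2\le t(\theta')^2/10$.

Every such $\theta'$ is thus acceptable. Each iteration except the last covers at least $1/9$ of the integral. □

The outer iteration is a proximal quasi-Newton iteration in the sense of [14]. At the point $x_k$, it forms a limited memory BFGS matrix $M_k$ and applies the inner procedure to the corresponding model of $f$. It then either searches along the resulting direction or divides the barrier parameter by four. Appendix A lists the steps.

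## 3 Number of iterations on a quadratic model

**Assumption 3.1** *There are a positive diagonal matrix $D$, an integer $\nu\ge1$ and a number $\kappa>1$ such that $\operatorname{rank}(M-D)\le\nu$ and $\kappa^{-1}D\preceq M\preceq\kappa D$.*

Put $\rho^2=m+g^\top D^{-1}g/\mu$. In this section $K$ denotes an absolute constant whose value may change from line to line.

Replacing $x$ by $D^{1/2}x/\sqrt{\bar\mu}$, and scaling the multipliers accordingly, does not change $\dot\zeta/\zeta$. We may thus assume that

$$D=I,\qquad t\in[1,2],\qquad|\dot t|\le1,\qquad\|g\|\le2\rho .$$

Write $M=I+E$ and $E=U\Theta U^\top$. Here $U$ has at most $\nu$ orthonormal columns, and $\Theta$ is diagonal and nonsingular.

Let $b_i(x_i)=-\sum_\beta\log|x_i-\beta|$, where $\beta$ runs over the finite bounds of the $i$th variable. The map $x_i\mapsto v_i=x_i+t^2b_i'(x_i)$ is an increasing bijection from $(l_i,u_i)$ onto $\mathbb R$. Denote its inverse by $\chi_i(v_i,t)$. In these variables (2.1) reads

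$$v+E\chi(v,t)=(1-\theta)g-q. \tag{3.1}$$

Define

$$S_i=\partial_v\chi_i,\qquad\psi_i=\partial_t\chi_i,\qquad\xi_i=t\sqrt{b_i''},\qquad\Phi_i(v_i)=\sum_\beta\int_{-\infty}^{v_i}\frac{dy}{(1+|y-\beta|)^3}.$$

The function $\Phi_i$ takes values in $[0,2]$ and does not depend on $t$. For a variable with no finite bound, $S_i=1$ and $\psi_i=\xi_i=\Phi_i=0$. For the other variables, $\Phi_i$ is strictly increasing.

**Lemma 3.2** *For all $v_i\in\mathbb R$ and $t\in[1,2]$, we have $0<S_i\le1$, $|\psi_i|\le1$, $\xi_i|\psi_i|\le2$, and*

$$|\partial_tS_i|+|\partial_v\psi_i|+|\partial_t\psi_i|\le K,\qquad|\partial_vS_i|+(\xi_iS_i)^3\le K\Phi_i'(v_i).$$

**Proof.** We drop the index and assume that there is a finite bound. We have $|b'|\le(b'')^{1/2}$ and $|b'''|\le2(b'')^{3/2}$. Implicit differentiation gives $S=1/(1+\xi^2)$ and $\psi=-2tb'S$. Hence $|\psi|\le2\xi S$, which proves the first three inequalities. Differentiating again,

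$$\partial_vS=-t^2b'''S^3,\qquad\partial_v\psi=\partial_tS=-S^2(2tb''+t^2b'''\psi),$$

$$\partial_t\psi=-2b'S-2tb''\psi S-2tb'\partial_tS .$$

Thus $|\partial_vS|\le2(\xi S)^3$, $|\partial_tS|\le6\xi^2S^2$ and $|\partial_t\psi|\le2\xi S+2\xi^2S+12\xi^3S^2$. The last two expressions are bounded.

Let $\beta$ be the bound nearest to $x$, at distance $\delta$. Then $t/\delta\le\xi\le\sqrt2\,t/\delta$ and $|v-\beta|\le\delta+t^2/\delta$. Consequently

$$(\xi S)^{-1}=\xi+\xi^{-1}\ge\max\big(2,\ |v-\beta|/(2\sqrt2)\big),$$

which gives $(\xi S)^3\le K\Phi'(v)$. □

The main step is to bound the total variation of the velocity $\dot v$. A change in $S$ changes the velocity, which in turn changes $S$, and this feedback is not small. We split $[0,1]$ into a bounded number of sets on each of which it is small. These sets need not be intervals.

We use the following theorem of Haussler [15, Corollary 3]. Let $\mathcal F$ be a family of $[0,1]$-valued functions on a finite probability space. Suppose that for any $d+1$ points and any thresholds at these points, some pattern of the inequalities "value $>$ threshold" is not realized by $\mathcal F$. Then, for $0<\epsilon\le1$, every $\epsilon$-separated subset of $\mathcal F$ in $L^1$ has at most $\mathrm e(d+1)(2\mathrm e/\epsilon)^d$ elements, where $\mathrm e=\exp(1)$.

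**Lemma 3.3** *The solution of (3.1) satisfies*

$$V_0:=\max_\theta\|\dot v\|\le K\kappa\rho,\qquad V_1:=\int_0^1\|\ddot v\|\,d\theta\le(K\kappa\nu)^{\nu+3}\rho .$$

**Proof.** Let $S=\operatorname{diag}(S_i)$. The eigenvalues of $\Theta^{-1}$ are at least $1/(\kappa-1)$ or at most $-1-1/(\kappa-1)$. Also $0\preceq U^\top SU\preceq I$. By Weyl's inequalities, every eigenvalue of $\Theta^{-1}+U^\top SU$ has modulus at least $1/(\kappa-1)$. Hence $I+ES$ is nonsingular, and

$$R:=(I+ES)^{-1}E=U(\Theta^{-1}+U^\top SU)^{-1}U^\top,\qquad\|Rh\|\le\kappa\|U^\top h\|. \tag{3.2}$$

Differentiating (3.1) gives

$$\dot v+E(S\dot v+\dot t\psi)=-g. \tag{3.3}$$

So $\dot v=-g+R(Sg-\dot t\psi)$. Since $\|\psi\|\le\sqrt m$, the bound on $V_0$ follows. If $E=0$, then $V_1=0$, so assume $E\ne0$. Let $\omega_i$ be the norm of the $i$th row of $U$. Then $\sum_i\omega_i^2\le\nu$.

*Secants and tangents.* Let $\theta'<\theta''$ and put $\Delta\theta=\theta''-\theta'$. Define

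$$w=\frac{v(\theta'')-v(\theta')}{\Delta\theta},\qquad\Delta\Phi_i=\Phi_i(v_i(\theta''))-\Phi_i(v_i(\theta')).$$

Note that $\|w\|\le V_0$ and $w_i\,\Delta\Phi_i\ge0$. Let $\bar S_i$ and $\bar\psi_i$ be the averages of $S_i$ and $\psi_i$ along the straight segment that joins the two values of $(v_i,t)$. By (3.1),

$$w+E(\bar Sw+\dot t\bar\psi)=-g .$$

Subtract this from (3.3), taken at $\theta=\theta'$ or $\theta=\theta''$. We obtain

$$\dot v(\theta)-w=Rh,\qquad h=(\bar S-S)w+\dot t(\bar\psi-\psi).$$

By Lemma 3.2, $|h_i|\le Kw_i\Delta\Phi_i+K\Delta\theta\,(|w_i|+1)$. Moreover $h_i=0$ for a variable with no finite bound. By (3.2), $\dot v(\theta)-w$ lies in the range of $U$, and

$$\|\dot v(\theta)-w\|\le K_0\kappa\Big(\sum_i\omega_iw_i\,\Delta\Phi_i+\kappa\rho\,\Delta\theta\Big), \tag{3.4}$$

where $K_0\ge1$ is a fixed absolute constant.

*Variation on one set.* Put $\eta=1/(4K_0\kappa)$. For $\theta_*\in[0,1]$, let $P_i(\theta)=\Phi_i(v_i(\theta))-\Phi_i(v_i(\theta_*))$, and consider the closed set

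$$T=\Big\{\theta\in[0,1]:\ \sum_i\omega_i^2|P_i(\theta)|\le\eta\Big\}. \tag{3.5}$$

Take $\theta_0<\dots<\theta_N$ in $T$, and let $w^k$ be the secant velocity on $[\theta_{k-1},\theta_k]$. Set

$$X=\sum_{k=1}^N\big(\|\dot v(\theta_{k-1})-w^k\|+\|\dot v(\theta_k)-w^k\|\big),\qquad Y=\sum_{k=1}^N\sum_i\omega_iw_i^k\big(P_i(\theta_k)-P_i(\theta_{k-1})\big).$$

By (3.4), $X\le2K_0\kappa(Y+\kappa\rho)$. Summation by parts gives

$$Y=\sum_i\omega_i\big(w_i^NP_i(\theta_N)-w_i^1P_i(\theta_0)\big)-\sum_{k=1}^{N-1}\sum_i\omega_iP_i(\theta_k)\,(w_i^{k+1}-w_i^k).$$

The first sum is at most $4\sqrt\nu\,V_0$. The vector $w^{k+1}-w^k$ lies in the range of $U$, so $|w_i^{k+1}-w_i^k|\le\omega_i\|w^{k+1}-w^k\|$. Since $\sum_k\|w^{k+1}-w^k\|\le X$, (3.5) gives

$$Y\le4\sqrt\nu\,V_0+\eta X .$$

By the choice of $\eta$, we conclude that $X\le K\kappa^2\sqrt\nu\,\rho$.

The same bound holds for $\sum_k\|\dot v(\theta_k)-\dot v(\theta_{k-1})\|$. Extend $\dot v|_T$ affinely across the gaps of $T$. The extension is Lipschitz, its total variation is the supremum of these sums, and its derivative equals $\ddot v$ almost everywhere on $T$. Therefore

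$$\int_T\|\ddot v\|\,d\theta\le K\kappa^2\sqrt\nu\,\rho. \tag{3.6}$$

*Covering.* By (3.1), $v(\theta)$ stays in the affine space $-q+\mathbb Rg+\operatorname{range}U$, which has dimension at most $\nu+1$. Consider the functions $i\mapsto\Phi_i(v_i(\theta))/2$, for $\theta\in[0,1]$.

A threshold condition on $\Phi_i(v_i)$ is either trivial or a threshold condition on $v_i$. The projection of the affine space on any $\nu+2$ coordinates lies in a hyperplane, so it cannot realize all patterns of such conditions. Haussler's theorem thus applies with $d=\nu+1$.

Take probabilities proportional to $\omega_i^2$ and $\epsilon=\eta/(2\nu)$. A maximal $\epsilon$-separated subset has at most $(K\kappa\nu)^{\nu+1}$ elements, and the corresponding sets (3.5) cover $[0,1]$. Adding the inequalities (3.6) proves the bound on $V_1$. □

**Theorem 3.4** *Under Assumption 3.1, the inner procedure stops after at most*

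$$\Big[(K\kappa\nu)^{\nu+4}\big(m+g^\top D^{-1}g/\mu\big)\Big]^{1/3}$$

*iterations, where $K$ is an absolute constant. In particular, from a $\mu$-centered pair with $g=0$, it divides $\mu$ by four in at most $[(K\kappa\nu)^{\nu+4}m]^{1/3}$ iterations.*

**Proof.** If the $j$th bound concerns the $i$th variable, Lemma 3.2 gives

$$|\dot c_j/c_j|\le\xi_i|S_i\dot v_i+\dot t\psi_i|\le\xi_iS_i|\dot v_i|+2,\qquad|\dot\lambda_j/\lambda_j|\le|\dot c_j/c_j|+2 .$$

Hence

$$\|\dot\zeta/\zeta\|_3^3\le Km+K\sum_i\Phi_i'(v_i)|\dot v_i|^3 .$$

We integrate by parts, as in estimates for the second variation of a positive part (see [16]):

$$\int_0^1\Phi_i'(v_i)|\dot v_i|^3=\int_0^1\dot v_i|\dot v_i|\,\frac{d}{d\theta}\Phi_i(v_i)\le2\dot v_i(0)^2+2\dot v_i(1)^2+4\int_0^1|\dot v_i||\ddot v_i| .$$

Summing over $i$ and using Lemma 3.3,

$$\int_0^1\|\dot\zeta/\zeta\|_3^3\,d\theta\le K(m+V_0^2+V_0V_1)\le(K\kappa\nu)^{\nu+4}\rho^2 .$$

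The result follows from $\|\cdot\|_4\le\|\cdot\|_3$, Hölder's inequality and Lemma 2.1. □

## 4 Convergence analysis

We now turn to the algorithm of Appendix A. Let $x^*$ be the solution of (1.1) and $f^*=f(x^*)$.

**Assumption 4.1** *The function $f$ is strongly convex on $\mathbb R^n$ with modulus $a>0$, and $\nabla f$ is Lipschitz continuous with constant $L$.*

In this section $K$ denotes positive constants that depend only on $L/a$ and on the memory $r\ge1$. The next lemma is a version of [1, Lemma 4.2] with constants independent of $n$.

**Lemma 4.2** *Under Assumption 4.1, we have $\sigma_k\in[a,L]$ and $(a/K)I\preceq M_k\preceq KaI$. Moreover, $M_k$ satisfies Assumption 3.1 with $D=\sigma_kI$, $\nu=2r$ and $\kappa=(r+1)(L/a)^{r+1}$.*

**Proof.** Every stored pair satisfies $y^\top s\ge a\|s\|^2$ and $\|y\|^2\le Ly^\top s$, so $\sigma_k\in[a,L]$. A BFGS update has rank at most two and increases the norm by at most $L$. Thus $\|M_k\|\le(r+1)L$.

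The inverse update is $H^+=V^\top HV+ss^\top/y^\top s$, with $V=I-ys^\top/y^\top s$. Here $\|V\|^2\le\|y\|^2\|s\|^2/(y^\top s)^2\le L/a$. Hence $\|H^+\|\le(L/a)\|H\|+1/a$, and $\|M_k^{-1}\|\le(r+1)(L/a)^r/a$. □

**Theorem 4.3** *Suppose that Assumption 4.1 holds, and let $0<\varepsilon\le1/2$. From any feasible point $\bar x$ with $\nabla f(\bar x)\neq0$, the algorithm of Appendix A finds a strictly feasible $x$ such that*

$$f(x)-f^*\le\varepsilon\|\nabla f(\bar x)\|^2/a .$$

*It uses at most $K\log(1/\varepsilon)$ evaluations of $f$ and $\nabla f$, and at most $Km^{1/3}\log(1/\varepsilon)$ inner iterations. The constant $K$ depends only on $L/a$ and $r$.*

**Proof.** Put $\gamma_k=2m\mu_{k+1}$. The pair $(\hat x_{k+1},\hat\lambda_{k+1})$ is $\mu_{k+1}$-centered and satisfies $\nabla f(x_k)+M_kd_k=A\hat\lambda_{k+1}$. So for every feasible $x$,

$$(\nabla f(x_k)+M_kd_k)^\top(\hat x_{k+1}-x)=\hat\lambda_{k+1}^\top\big(c(\hat x_{k+1})-c(x)\big)\le\gamma_k .$$

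Taking $x=x_k$, and then $x=x^*$ together with strong convexity, we get

$$d_k^\top M_kd_k\le\delta_k+\gamma_k,\qquad f(x_k)-f^*\le\delta_k+\gamma_k+\frac{\|M_kd_k\|^2}{2a}. \tag{4.1}$$

If $\delta_k\ge\gamma_k$, then $L\|d_k\|^2\le K\delta_k$. The line search accepts every $\alpha\le\min(1,1/K)$, so it makes a bounded number of trials and

$$f(x_k)-f(x_{k+1})\ge\delta_k/K\ge\gamma_k/K. \tag{4.2}$$

If $\delta_k<\gamma_k$, then (4.1) gives $f(x_k)-f^*\le K\gamma_k$.

The initialization ensures that $\|x_0-\bar x\|^2\le m\mu_0/\sigma_0$. It also ensures that $|b_i'((x_0)_i)|\le\sqrt{\sigma_0/\mu_0}$, because each component is either at distance at least $\sqrt{\mu_0/\sigma_0}$ from its bounds or midway between them. Therefore $\|\nabla f(x_0)\|^2$ and $\|A\hat\lambda_0\|^2$ are at most $Kam\mu_0$. In particular, $f(x_0)-f^*\le K\gamma_0$.

We have shown that $f(x_k)-f^*\le K\gamma_k$ at the start and after each reduction of the barrier parameter, with a constant that does not depend on earlier iterations. Since $f(x_k)$ is nonincreasing,

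$$f(x_k)-f^*\le K\gamma_k\quad\text{for all }k. \tag{4.3}$$

By (4.2), at most $K$ line searches occur between two reductions. As $m\mu_0\le\|\nabla f(\bar x)\|^2/a$, the required accuracy is reached in at most $K\log(1/\varepsilon)$ outer iterations.

It remains to bound the residual $g_k$ with which the $k$th call of the inner procedure starts. We have $g_0=\nabla f(x_0)-A\hat\lambda_0$, so $\|g_0\|^2\le Kam\mu_0$. For the later calls,

$$g_{k+1}=\nabla f(x_{k+1})-\nabla f(x_k)+M_{k+1}(\hat x_{k+1}-x_{k+1})-M_kd_k ,$$

so $\|g_{k+1}\|\le Ka\|d_k\|$. Inequalities (4.1)–(4.3) give $a\|d_k\|^2\le K\gamma_k$ in both cases above. Hence $\|g_k\|^2/(\sigma_k\mu_k)\le Km$ for all $k$. By Lemma 4.2 and Theorem 3.4, each call takes at most $Km^{1/3}$ iterations. □

## 5 Lower bounds

For a quadratic $f$, call a pair *feasible* if $\nabla f(x)=A\lambda$ and $(c(x),\lambda)\ge0$. A *$\Gamma$-path for $\mu$* is a polygonal line of feasible pairs with three properties:

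- it starts at the central point, where $C\lambda=\mu e$;
- it ends at a pair with $c(x)^\top\lambda\le m\mu/2$;
- all its points satisfy $c_j(x)\lambda_j\le\Gamma\mu$ for every $j$.

The last condition is automatic for a large class of methods. Take a step of length $\alpha\in[0,1]$ along the Newton direction with target $C\lambda=\tau e$, where $0\le\tau\le\mu$. Suppose that positivity is preserved, and that each product $p=c_j\lambda_j$ satisfies $p\ge\tau/\Gamma$ before the step. The relative changes of $c_j$ and $\lambda_j$ add up to $\alpha(\tau/p-1)$. By the arithmetic-geometric mean inequality, the new product $p^+$ satisfies

$$\sqrt{p^+}\le\Big(1-\frac\alpha2\Big)\sqrt p+\frac\alpha2\,\frac{\tau}{\sqrt p}\le\max\big(\sqrt p,\sqrt{\Gamma\mu}\big).$$

So a sequence of such steps that starts at the central point and halves the gap traces a $\Gamma$-path. This covers predictor-corrector and long step methods with targets at most $\mu$, with any step lengths up to one. It covers the inner procedure with $\Gamma=2$.

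The example below folds an interval repeatedly, as in Telgarsky's construction for neural networks [17]. Each fold uses one rank.

**Theorem 5.1** *Let $\nu\ge1$, $\kappa\ge5$ and $\Gamma\ge1$, and put $\mu=1/\Gamma$. For every sufficiently large $m$, there is a quadratic problem (1.1) with $m$ finite bounds, $I\preceq M\preceq\kappa I$ and $\operatorname{rank}(M-I)\le\nu$, for which every $\Gamma$-path for $\mu$ has at least*

$$\frac1{100}\Big[(\kappa/576)^{\nu-1}\,m/\Gamma\Big]^{1/3}$$

*segments.*

**Proof.** Let $p=\lfloor(\kappa-1)/4\rfloor\ge\kappa/9$. Let $J$ be the largest integer such that

$$280\,(8p)^{\nu-1}J^{3/2}\le\sqrt{2m/(3\Gamma)} .$$

Put $N=m-2(\nu-1)p-2J$ and $Z=\sqrt{N\mu}$. For large $m$, we have $J\ge p$ and $N\ge2m/3$.

The variables form groups $0,\dots,\nu$.

- Group $0$ has $N$ variables $x_{0,j}\ge0$.
- For $1\le k<\nu$, group $k$ has $p$ variables in $[0,W_k]$ and weight $w_k=1$.
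- Group $\nu$ has $J$ variables in $[0,W_\nu]$, with $W_\nu=4$, and weight $w_\nu=J^{-1/2}$.

Set $H_\nu=4J^{3/2}$. For $1\le k<\nu$, set $W_k=8H_{k+1}$ and $H_k=pW_k$. Then

$$70H_1\le Z,\qquad W_k\ge4p\quad(k<\nu),\qquad0\le w_k\sum_jx_{k,j}\le H_k .$$

With $\tau=N^{-1/2}\sum_jx_{0,j}$, define the affine functions

$$y_1=\tau-0.9Z-w_1\sum_jx_{1,j},$$

$$y_{k+1}=\sum_j(-1)^{j-1}x_{k,j}-p-w_{k+1}\sum_jx_{k+1,j}\qquad(1\le k<\nu),$$

and $y_{\nu+1}=0$. The objective is

$$f(x)=\frac12\|x\|^2+\sum_{k=1}^\nu\sum_j(3j-2)W_kx_{k,j}+\frac12\sum_{k=1}^\nu y_k^2 .$$

The gradients of the $y_k$ have squared norms at most $2p$. Those with indices of the same parity have disjoint supports. Thus $I\preceq M\preceq(1+4p)I\preceq\kappa I$, and $\operatorname{rank}(M-I)\le\nu$.

Let $\Pi_k$ be the projection onto $[0,W_k]$. A variable in this interval with multipliers $\lambda^l,\lambda^u\ge0$ satisfies

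$$-\min(W_k-x,\lambda^u)\le x-\Pi_k(x-\lambda^l+\lambda^u)\le\min(x,\lambda^l).$$

On a $\Gamma$-path all products are at most $1$. The equation $\nabla f=A\lambda$ therefore gives

$$\Big|x_{k,j}-\Pi_k\big(w_ky_k-(3j-2)W_k-(-1)^{j-1}y_{k+1}\big)\Big|\le1\qquad(1\le k\le\nu). \tag{5.1}$$

Call an arc of the path a *$k$-sweep* if $y_k\le0$ at one end and $y_k\ge3H_k$ at the other.

*The whole path is a 1-sweep.* The multiplier of $x_{0,j}$ is $x_{0,j}+y_1/\sqrt N$. At the central point these variables are all equal, so $\tau(\tau+y_1)=Z^2$. If $y_1<3H_1$, both factors are positive and smaller than $0.9Z+7H_1\le Z$, which is impossible. At the other end, $y_1>0$ would imply $\tau>0.9Z$ and

$$c(x)^\top\lambda\ge\tau^2>0.81N\mu>m\mu/2 .$$

*For $k<\nu$, a $k$-sweep contains $p$ nonoverlapping $(k+1)$-sweeps.* We first show that $|y_{k+1}|\le W_k$. The numbers $\Pi_k(y_k-(3j-2)W_k)$ are nonincreasing in $j$, so their alternating sum lies in $[0,W_k]$.

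If $y_{k+1}\ge0$, the term in $y_{k+1}$ in (5.1) can only decrease this sum, and so $y_{k+1}\le W_k$. If $y_{k+1}<0$, it can only increase the sum, and so $y_{k+1}\ge-2p-H_{k+1}\ge-W_k$.

Now consider a point where $y_k=3iW_k$, with $i\in\{0,\dots,p\}$. The projection in (5.1) equals $W_k$ for $j\le i$ and $0$ for $j>i$. If $i$ is even, then $y_{k+1}\le0$. If $i$ is odd, then

$$y_{k+1}\ge W_k-2p-H_{k+1}\ge3H_{k+1}.$$

Traverse the sweep from its end with $y_k\le0$. The first passages through these $p+1$ levels delimit the required sweeps.

*A $\nu$-sweep contains $J$ vertices in its interior.* It contains $J$ nonoverlapping arcs such that, on the $j$th, the argument $w_\nu y_\nu-4(3j-2)$ goes from $-4$ to $4$. By (5.1), $x_{\nu,j}\le1$ where this argument is $0$, and $x_{\nu,j}\ge3$ where it is $4$. Also $x_{\nu,j}\ge0$ where it is $-4$. These values cannot come from an affine function of the argument. Each arc therefore has a vertex in its interior.

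The path thus has at least $p^{\nu-1}J$ vertices. By the choice of $J$, this number is at least $\frac1{100}[(p/64)^{\nu-1}m/\Gamma]^{1/3}$. □

Taking $\Gamma=2$ gives the lower bound in (1.2). The Hessian of this example is a limited memory BFGS matrix with at most $\nu$ pairs. It is obtained by updating $I$ along an orthonormal set of eigenvectors of $M$ that spans the range of $M-I$.

The last result shows that Theorem 4.3 cannot be obtained by closely following the central path of $f$ itself.

**Proposition 5.2** *Let $\kappa>1$, $\Gamma\ge1$ and $\mu=1/\Gamma$. For every large $n$, there is a $C^\infty$ function $f$ with $\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I$ and $\operatorname{rank}(\nabla^2f-I)\le2$ that has the following property for the bounds $x\ge0$. Every $\Gamma$-path for $\mu$ has $\Omega(\sqrt n)$ segments, even if the equation $\nabla f(x)=\lambda$ is relaxed to $\|\nabla f(x)-\lambda\|^2\le\Gamma\mu$ after the starting point. The implied constant depends only on $\kappa$ and $\Gamma$.*

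**Proof.** Let $h=5/(1-1/\kappa)$ and $\tau=(n-1)^{-1/2}\sum_{i<n}x_i$. Define

$$f(x)=\tfrac12\|x\|^2+5h\cos(\tau/h)\sin(x_n/h).$$

The Hessian of the second term has rank at most two and norm at most $1-1/\kappa$.

Let $x'$ and $\lambda'$ consist of the first $n-1$ components. Along the path, $\|\lambda'-x'\|\le6$. At the central point the components of $x'$ are equal, so $\tau\ge\sqrt{(n-1)\mu}-6$. At the end, $\tau\le\|x'\|\le\sqrt{n\mu/2}+6$. So $\tau$ covers an interval of length $\Omega(\sqrt n)$.

We have $\partial_nf=x_n+5\cos(\tau/h)\cos(x_n/h)$, which is increasing in $x_n$. If $\tau/h$ is an even multiple of $\pi$, then $\lambda_n\ge4$, and hence $x_n<1$. If it is an odd multiple, then $\partial_nf\ge-1$ forces $x_n>1$. On a segment along which $\tau$ varies, $x_n$ is affine in $\tau$. No segment can therefore meet three consecutive multiples. □

A limited memory model thus does more than make each iteration cheap. It lowers the exponent of $m$ in the cost of path following from $1/2$ to $1/3$, and this exponent cannot be improved for such models within the class of Theorem 5.1.

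Three limitations remain. The constant in Theorem 4.3 is very large: the proof gives $(r+1)^{O(r)}(L/a)^{O(r^2)}$. The lower bound concerns path following on a model, and we do not prove that the whole algorithm of Appendix A attains it. Finally, general inequality constraints and the line search iteration of [1] are not covered.

## A Algorithm

1. Choose the memory $r$, a feasible point $\bar x$ with $\nabla f(\bar x)\ne0$, and $\sigma_0\in[a,L]$. One may take $\sigma_0=y^\top y/y^\top s$ for any nonzero displacement $s$ and its gradient difference $y$. Set $\mu_0=\mu_1=\|\nabla f(\bar x)\|^2/(m\sigma_0)$.

2. Let $h_i=\min\big(\sqrt{\mu_0/\sigma_0},\,(u_i-l_i)/2\big)$, and let $x_0$ be the projection of $\bar x$ onto $[l+h,u-h]$. Set $(\hat x_0,\hat\lambda_0)=(x_0,\mu_0C(x_0)^{-1}e)$ and $k=0$. The memory is empty.

3. If the memory is empty, set $\sigma_k=\sigma_0$. Otherwise set $\sigma_k=y^\top y/y^\top s$ for the latest pair. Obtain $M_k$ from $\sigma_kI$ by BFGS updates with the stored pairs. Set $q_k=\nabla f(x_k)-M_kx_k$.

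4. Run the inner procedure of Section 2 on $(M_k,q_k)$ from $(\hat x_k,\hat\lambda_k)$, with $\mu=\mu_k$ and $\bar\mu=\mu_{k+1}$. Call the result $(\hat x_{k+1},\hat\lambda_{k+1})$. Set $d_k=\hat x_{k+1}-x_k$ and $\delta_k=-\nabla f(x_k)^\top d_k$.

5. If $\delta_k<2m\mu_{k+1}$, set $x_{k+1}=x_k$ and $\mu_{k+2}=\mu_{k+1}/4$.

6. Otherwise, let $\alpha$ be the first of $1,\frac12,\frac14,\dots$ such that $f(x_k+\alpha d_k)\le f(x_k)-\alpha\delta_k/2$. Set $x_{k+1}=x_k+\alpha d_k$ and $\mu_{k+2}=\mu_{k+1}$. Store the pair $s=x_{k+1}-x_k$, $y=\nabla f(x_{k+1})-\nabla f(x_k)$, and keep only the latest $r$ pairs.

7. Increase $k$ by one and return to step 3.
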